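\documentclass[preprint]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Rc}{\mathbb{R}_c}
\newcommand{\CE}{\mathcal{CE}_{\pi}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}
\title{A Sharp Threshold for the Arithmetic Complexity of the Bandwidth of Bandlimited Signals under Growth Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Boche, B\"ock and M\"onich proved that the bandwidths of computable $\pi$-bandlimited signals are the $\Pi_2$ numbers in $[0,\pi]$, and that computable signals in the Bernstein spaces yield only the $\Sigma_1$ numbers. We locate the transition. For an arbitrary lower semicomputable function $w\colon\R\to[0,\infty]$, consider the computable $\pi$-bandlimited signals with $|f|\le C\e^{w}$ on the time axis. Let $G(w)$ be the supremum of the half-lengths of the spectral gaps of nonzero measures that integrate $\e^{w}$. We show that every $\Pi_2$ number in $(G(w),\pi]$ is the bandwidth of such a signal, whereas every bandwidth below $G(w)$ is weakly computable, i.e., a difference of two $\Sigma_1$ numbers. If $w$ is computable and even, satisfies a smoothness condition, and has a finite logarithmic integral $J(w)$, then the bandwidths are exactly the numbers $x\in[0,\pi]$ with $x+J(w)\in\Sigma_1$. The computable $\pi$-bandlimited signals of the Cartwright class yield exactly the weakly computable numbers in $[0,\pi]$. For example, growth of order $\exp(|t|/\log|t|)$ already allows all $\Pi_2$ numbers in $[0,\pi]$, while growth of order $\exp(|t|/\log^{\gamma}|t|)$ with $\gamma>1$ allows only $\Sigma_1$ numbers.
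\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

The bandwidth $B(f)$ of a signal $f$ fixes the rate at which $f$ must be sampled before it can be processed digitally. It is therefore natural to ask how much a program for $f$ reveals about $B(f)$. Boche and M\"onich \cite{BM21} found computable signals of finite energy whose bandwidth is not a computable number. Boche, B\"ock and M\"onich measured this effect in the arithmetical hierarchy of real numbers of Zheng and Weihrauch \cite{ZW01}. For the class $\CE$ of all computable signals of bandwidth at most $\pi$, and for the computable elements $\mathcal{CB}^p_\pi$ of the Bernstein spaces, they proved \cite[Theorems~6 and~7]{BBM}
\begin{equation}\label{eq:known}
 B[\CE]=\Pi_2\cap[0,\pi],\qquad B[\mathcal{CB}^p_\pi]=\Sigma_1\cap[0,\pi].
\end{equation}

To our knowledge, \eqref{eq:known} is the most precise classification of the bandwidth to date. Later work concerns other quantities. Boche, Pohl and Poor \cite{BPP26} place solutions of the Dirichlet problem in the same hierarchy. He, Li, Tan and Yampolsky \cite{HLTY} construct polynomial-time computable entire functions whose order or deficiency is a prescribed non-computable number.

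The two classes in \eqref{eq:known} lie far apart. Signals in the first may grow exponentially on the time axis, and signals in the second are bounded. This raises three questions.
\begin{enumerate}
\item Which constraints on the time axis lower the complexity of the bandwidth?
\item Does the set of bandwidths jump from $\Sigma_1$ to $\Pi_2$, or are there intermediate levels?
\item What happens if only the samples of the signal are constrained?
\end{enumerate}

We treat these questions by means of the class $\CE(w)$ of signals $f\in\CE$ with $|f|\le C\e^{w}$ on $\R$. The \emph{envelope} $w$ may be any lower semicomputable function with values in $[0,\infty]$. Our results are as follows.
\begin{enumerate}
\item Every envelope has a threshold, namely its spectral gap characteristic $G(w)$. All $\Pi_2$ numbers in $(G(w),\pi]$ are bandwidths of signals in $\CE(w)$, and all bandwidths below $G(w)$ are weakly computable (Theorem~\ref{thm:threshold}). The first identity in \eqref{eq:known} is the case $w\equiv\infty$. It remains true for $\CE(w)$ if and only if $G(w)=0$.
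\item Intermediate levels exist. If $w$ is smooth in the sense of Definition~\ref{def:smooth} and its logarithmic integral $J(w)$ is finite, then
\[
 B[\CE(w)]=\{x\in[0,\pi]: x+J(w)\in\Sigma_1\}
\]
(Theorem~\ref{thm:exact}). The Cartwright class yields exactly the weakly computable numbers in $[0,\pi]$ (Theorem~\ref{thm:cartwright}).
\item For signals that are bounded on a separated sampling set with computable distance function, the threshold is $\pi$ times the interior Beurling--Malliavin density of the set. For equidistant samples, the set of bandwidths switches from $\Sigma_1$ to $\Pi_2$ at the Nyquist frequency (Corollary~\ref{cor:sampling}).
\end{enumerate}

The analytic tools come from the classical theory of spectral gaps and weighted approximation \cite{dB68,Ko88,Ko92,MP10}, and we indicate their origin where they are used. The contribution of this paper is the classification of the bandwidths and the effective constructions behind it.

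Sections~\ref{sec:signals} to~\ref{sec:envelopes} collect definitions and quoted results. Section~\ref{sec:threshold} establishes the threshold, and Section~\ref{sec:below} treats envelopes with a finite logarithmic integral. Section~\ref{sec:appl} gives applications, and Section~\ref{sec:conclusion} concludes.

\section{Bandlimited Signals and Spectral Gaps}\label{sec:signals}

We write $\N=\{0,1,2,\dots\}$, $\N_+=\N\setminus\{0\}$ and $\log^+u=\log\max\{1,u\}$. The \emph{bandwidth} of an entire function $f$ is its exponential type
\begin{equation}\label{eq:type}
 B(f)=\limsup_{r\to\infty}\frac1r\log^+\max_{|z|=r}|f(z)|=\limsup_{m\to\infty}|f^{(m)}(0)|^{1/m},
\end{equation}
see \cite[Lecture~1]{Le96}. We call $f$ a \emph{bandlimited signal} if $B(f)<\infty$. For measurable $w\colon\R\to[0,\infty]$, the \emph{logarithmic integral} is
\[
 J(w)=\frac1\pi\int_{\R}\frac{w(t)}{1+t^2}\di t .
\]

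\begin{definition}
A bandlimited signal $f$ belongs to the \emph{Cartwright class} if $J(\log^+|f|)<\infty$.
\end{definition}

We use the following classical facts; see \cite[Lectures~6, 14, 16 and~21]{Le96} and \cite[Chapter~III]{Ko88}.
\begin{itemize}
\item[(F1)] If $f\not\equiv0$ is in the Cartwright class, then for real $y\ne0$,
\[
 \frac{\log|f(iy)|}{|y|}\le B(f)+\frac1\pi\int_\R\frac{\log^+|f(t)|}{y^2+t^2}\di t .
\]
The upper limit of the left side as $|y|\to\infty$ equals $B(f)$.
\item[(F2)] The quotients of bounded holomorphic functions in the upper half-plane form a field. It contains every holomorphic function with non-negative imaginary part. An entire function $f$ whose restriction lies in this field satisfies $J(\log^+|f|)<\infty$.
\item[(F3)] (Phragm\'en--Lindel\"of) A bandlimited signal that is bounded on the sides of a sector of opening less than $\pi$ is bounded in the sector.
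\item[(F4)] (Cartwright) If $B(f)<\pi/T$ and $f$ is bounded on $T\Z$, then $f$ is bounded on $\R$.
\end{itemize}

By a \emph{measure} we mean a finite complex Borel measure $\mu$ on $\R$, and we set $\hat\mu(\omega)=\int\e^{i\omega t}\di\mu(t)$. A \emph{spectral gap} of $\mu$ is an interval of positive length on which $\hat\mu$ vanishes. The next three theorems are needed only in Section~\ref{sec:appl}.
\begin{itemize}
\item[(G1)] (Levinson; see \cite[Chapter~VII]{Ko88}, \cite[Section~4]{Po13}) If $\mu$ has a spectral gap and $\int_0^\infty(1+t^2)^{-1}\log|\mu|([t,\infty))\di t=-\infty$, then $\mu=0$.
\item[(G2)] (de Branges \cite[Theorem~63]{dB68}) Let $w\colon\R\to[0,\infty)$ be uniformly continuous with $J(w)=\infty$. If $\mu$ has a spectral gap and $\int\e^w\di|\mu|<\infty$, then $\mu=0$.
\item[(G3)] (Mitkovski and Poltoratski \cite[Theorem~B]{MP10}) Let $\Lambda\subset\R$ be separated, i.e., let the distances between its distinct points have a positive lower bound. The supremum of the lengths of spectral gaps of nonzero measures on $\Lambda$ is $2\pi D_*(\Lambda)$. Here $D_*$ is the interior Beurling--Malliavin density, normalized by $D_*(T\Z)=1/T$.
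\end{itemize}

\section{Computability and the Arithmetical Hierarchy of Real Numbers}\label{sec:hierarchy}

Computable numbers, sequences and continuous functions are understood as in \cite{PR89}, and $\Rc$ is the set of computable reals. Integrals and maxima of computable functions over compact intervals with computable endpoints are computable, uniformly in the data.

\begin{definition}[cf.\ \cite{ZW01,AWZ00}]
A real number belongs to $\Sigma_1$, $\Delta_2$ or $\Pi_2$ if it is, respectively, the supremum, the limit or the upper limit of a computable sequence of rationals. It is \emph{weakly computable} if it is a difference of two numbers in $\Sigma_1$. The set of weakly computable numbers is denoted by $\W$.
\end{definition}

By \cite{ZW01}, these descriptions of $\Delta_2$ and $\Pi_2$ agree with the ones by alternating suprema and infima that are used in \cite{BBM}. We have $\Sigma_1\subsetneq\W\subsetneq\Delta_2\subsetneq\Pi_2$ \cite{ZW01,AWZ00}. All four sets are invariant under rational translations, so $\Pi_2\setminus\W$ is dense in $\R$.

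A number $x$ lies in $\Sigma_1$ if and only if $\{q\in\Q:q<x\}$ is recursively enumerable. The set $\Sigma_1$ is closed under addition and under multiplication by positive rationals. Both $x$ and $-x$ lie in $\Sigma_1$ if and only if $x\in\Rc$.

For $\alpha,\beta\in\Sigma_1$, the number $\alpha$ is \emph{Solovay reducible} to $\beta$, written $\alpha\le_S\beta$, if and only if $n\beta-\alpha\in\Sigma_1$ for some $n\in\N_+$ \cite{DHN02}. A number $\beta\in\Sigma_1$ is Martin-L\"of random if and only if $\alpha\le_S\beta$ for all $\alpha\in\Sigma_1$. This is due to Solovay, to Calude, Hertling, Khoussainov and Wang, and to Ku\v{c}era and Slaman; see \cite{KS01,BS11}.

\section{Computable Bandlimited Signals under an Envelope}\label{sec:envelopes}

Following \cite{BBM}, we denote by $\CE$ the set of signals $f$ with $B(f)\le\pi$ for which $(f^{(m)}(0))_{m\in\N}$ is a computable sequence. Equivalently, $B(f)\le\pi$ and $f$ is a computable function on $\C$ \cite[Theorem~1]{BBM}.

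\begin{definition}
An \emph{envelope} is a function $w\colon\R\to[0,\infty]$ of the form $w=\sup_n w_n$, where $(w_n)_{n\in\N}$ is a non-decreasing computable sequence of computable functions $\R\to[0,\infty)$. With $\e^{-\infty}=0$, we set
\[
 \|f\|_w=\sup_{t\in\R}|f(t)|\e^{-w(t)},\qquad \CE(w)=\{f\in\CE:\|f\|_w<\infty\}.
\]
\end{definition}

Every non-negative computable function is an envelope, and so is $w\equiv\infty$. If $\Lambda\subset\R$ is closed and non-empty and $\dist(\cdot,\Lambda)$ is computable, then $w_\Lambda=\sup_n n\dist(\cdot,\Lambda)$ is an envelope. The class $\CE(w_\Lambda)$ consists of the signals in $\CE$ that are bounded on $\Lambda$.

\begin{definition}
The \emph{gap characteristic} $G(w)\in[0,\infty]$ is the supremum of all $\sigma>0$ for which there is a measure $\mu\neq0$ with
\begin{equation}\label{eq:gap}
 \int\e^{w}\di|\mu|<\infty\qquad\text{and}\qquad\hat\mu=0\ \text{ on }[-\sigma,\sigma].
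\end{equation}
If there is no such $\sigma$, then $G(w)=0$.
\end{definition}

Up to normalization, this is the quantity studied in the classical gap and type problems \cite{MP10,Po13}. Its definition does not involve computability. In Sections~\ref{sec:below} and~\ref{sec:appl} we also use two special kinds of envelopes.

\begin{definition}\label{def:smooth}
Let $w\colon\R\to[0,\infty)$ be computable and even. We call $w$ a \emph{monotone envelope} if it is non-decreasing on $[0,\infty)$. We call $w$ a \emph{smooth envelope} if it is twice continuously differentiable, $w''$ is computable, and $w(t)/t\to0$ and $tw''(t)\to0$ as $t\to\infty$.
\end{definition}

The two limits are not required to be effective.

\section{The Threshold for the Complexity of the Bandwidth}\label{sec:threshold}

Throughout this section, $w=\sup_nw_n$ is an arbitrary envelope. We begin with signals whose bandwidth is below $G(w)$. The difference quotient in the next proof is a device of de Branges; compare the proof of \cite[Theorem~A]{MP10}.

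\begin{lemma}\label{lem:below}
If $f$ is bandlimited, $\|f\|_w<\infty$ and $B(f)<G(w)$, then $f$ belongs to the Cartwright class.
\end{lemma}
\begin{proof}
Choose $\sigma>B(f)$ and $\mu\ne0$ with \eqref{eq:gap}. The real and imaginary parts of $\mu$ also satisfy \eqref{eq:gap}, so we may assume that $\mu$ is real. Since $\|f\|_w<\infty$, the measure $f\mu$ is finite.

For a measure $\nu$ and non-real $z$, let $K_\nu(z)=\int(t-z)^{-1}\di\nu(t)$. If $\im z>0$, then $K_\mu(z)=i\int_0^\infty\e^{i\omega z}\hat\mu(-\omega)\di\omega$. Together with $K_\mu(\bar z)=\overline{K_\mu(z)}$, this gives
\begin{equation}\label{eq:cauchy}
 |K_\mu(z)|\le|\mu|(\R)\,\frac{\e^{-\sigma|\im z|}}{|\im z|},\qquad z\notin\R .
\end{equation}
Consider
\[
 H(z)=\int\frac{f(t)-f(z)}{t-z}\di\mu(t).
\]
The integrand is bounded by $|f(t)|+|f(z)|$ if $|t-z|\ge1$, and by $\max_{|\zeta-z|\le1}|f'(\zeta)|$ otherwise. Hence $H$ is entire and bandlimited. Off the real axis, $H=K_{f\mu}-fK_\mu$.

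Choose $\theta\in(0,\pi/2)$ with $\sigma\sin\theta>B(f)$. By \eqref{eq:cauchy}, $H$ tends to zero along the four rays $\arg z\in\{\pm\theta,\pi\pm\theta\}$. These rays divide the plane into sectors of opening less than $\pi$. By (F3) and Liouville's theorem, $H\equiv0$.

In the upper half-plane, $\im K_\mu/\pi$ is the Poisson integral of $\mu$, so $K_\mu\not\equiv0$ there, and $f=K_{f\mu}/K_\mu$. Every measure is a linear combination of four positive measures $\nu$, and for these $\im K_\nu\ge0$ in the upper half-plane. The claim follows from (F2).
\end{proof}

Above $G(w)$, the envelope no longer controls a signal off the time axis. For $\sigma>0$, let $V_\sigma$ be the space of finite complex linear combinations of the functions
\begin{equation}\label{eq:sinc}
 e_k(z)=\frac{\sin(\sigma z-k\pi)}{\sigma z-k\pi}=\frac1{2\sigma}\int_{-\sigma}^{\sigma}\e^{i\omega z}\e^{-ik\pi\omega/\sigma}\di\omega,\qquad k\in\Z .
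\end{equation}
The next lemma is a variant of the duality argument from Bernstein's weighted approximation problem \cite[Chapter~VI]{Ko88}.

\begin{lemma}\label{lem:unbounded}
If $\sigma>G(w)$, then there is no constant $C$ such that $|g(i)|\le C\|g\|_w$ for all $g\in V_\sigma$.
\end{lemma}
\begin{proof}
Suppose that $C$ exists. On $C_0(\R)$, the seminorm $\|\cdot\|_w$ is dominated by the supremum norm. The theorems of Hahn--Banach and Riesz give a measure $\nu$ with
\[
 \int g\di\nu=g(i)\quad(g\in V_\sigma),\qquad\Big|\int\phi\di\nu\Big|\le C\|\phi\|_w\quad(\phi\in C_0(\R)).
\]
Testing with compactly supported $\phi$ that satisfy $|\phi|\le\e^{w_n}$ gives $\int\e^{w_n}\di|\nu|\le C$. By monotone convergence, $\int\e^{w}\di|\nu|\le C$.

By \eqref{eq:sinc}, all Fourier coefficients of the continuous function $\hat\nu(\omega)-\e^{-\omega}$ on $[-\sigma,\sigma]$ vanish. Thus $\hat\nu(\omega)=\e^{-\omega}$ on this interval, and in particular $\nu\ne0$.

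For $0<\delta<\sigma-G(w)$, let $p(z)=(z-i)\sin(\delta z)/z$. Two values of $\delta$ with irrational ratio give disjoint sets of real zeros of $p$. We can therefore choose $\delta$ such that $\mu=p\nu$ is nonzero. Since $p$ is bounded on $\R$, we have $\int\e^w\di|\mu|<\infty$. Moreover, $p(z)=\int\e^{i\eta z}\di\kappa(\eta)$ for a measure $\kappa$ on $[-\delta,\delta]$. For $|\omega|\le\sigma-\delta$ we obtain
\[
 \hat\mu(\omega)=\int\hat\nu(\omega+\eta)\di\kappa(\eta)=\e^{-\omega}p(i)=0 .
\]
This contradicts $\sigma-\delta>G(w)$.
\end{proof}

Lemma~\ref{lem:unbounded} is not constructive, but the signals whose existence it guarantees can be found by a search.

\begin{lemma}\label{lem:block}
Let $\sigma,\tau$ be rationals with $G(w)<\sigma<\tau$. There is a Turing machine with the following behavior. Given $n\in\N_+$ and rationals $r>\tau$ and $\epsilon>0$, it returns integers $D$ and $m_*\ge n$ and a program for the sequence $(h^{(m)}(0))_{m\in\N}$ of a bandlimited signal $h$ that is real on $\R$ and satisfies
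\begin{itemize}
\item[(a)] $\|h\|_w\le\epsilon$;
\item[(b)] $h^{(m)}(0)=0$ for $m<n$;
\item[(c)] $|h^{(m)}(0)|\le\min\{r^m,D\tau^m\}$ for all $m\in\N$;
\item[(d)] $|h^{(m_*)}(0)|>r^{m_*}/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Set $\delta=(\tau-\sigma)/n$ and $\eta=\epsilon\,\e^{-r}\sinh^n\delta$. We search for $g=\sum_{|k|\le l}c_ke_k\in V_\sigma$ with rational coefficients such that
\begin{equation}\label{eq:search}
 |g(i)|>1\qquad\text{and}\qquad\|g\|_w<\eta .
\end{equation}
Such a $g$ exists. Indeed, Lemma~\ref{lem:unbounded} gives $g\in V_\sigma$ with $|g(i)|=3$ and $\|g\|_w<\eta$. Passing to the real parts or to the imaginary parts of the coefficients yields \eqref{eq:search}. Both inequalities persist under small perturbations of the coefficients.

Condition \eqref{eq:search} is semi-decidable. This is clear for the first inequality. The second one holds if and only if there are $j,R\in\N$ with
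\[
 \sigma R>l\pi,\qquad\frac{\sum_k|c_k|}{\sigma R-l\pi}<\eta,\qquad\max_{|t|\le R}|g(t)|\e^{-w_j(t)}<\eta .
\]
These conditions are sufficient, because the fraction bounds $|g(t)|$ for $|t|\ge R$. For necessity, take $R$ large. The compact sets $\{t\in[-R,R]:|g(t)|\e^{-w_j(t)}\ge\eta\}$ decrease in $j$ and have empty intersection, so one of them is empty. Hence the search terminates.

Let $q(z)=g(z)\sin^n(\delta z)$ and $c=\sum_k|c_k|$. By \eqref{eq:sinc}, $q$ is the Fourier transform of a measure on $[-\tau,\tau]$ of total variation at most $c$. Thus $|q^{(m)}(0)|\le c\tau^m$. Since $\tau<r$, we can compute the number
\[
 A=\max_{m\in\N}\,|q^{(m)}(0)|\,r^{-m}.
\]
The Taylor series of $q$ gives $\sinh^n\delta<|q(i)|\le A\e^{r}$. Hence $h=q/A$ satisfies $\|h\|_w\le\eta/A\le\epsilon$. Property (b) is clear, and (c) holds for every integer $D>c/A$. By the definition of $A$, an index $m_*$ with (d) exists, and a search finds one. By (b), $m_*\ge n$.
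\end{proof}

\begin{theorem}\label{thm:threshold}
Let $w$ be an arbitrary envelope.
\begin{itemize}
\item[1.] If $f\in\CE(w)$ and $B(f)<G(w)$, then $B(f)\in\W$.
\item[2.] If $x\in\Pi_2$ and $G(w)<x\le\pi$, then there is a signal $f\in\CE$, real on $\R$, with $\|f\|_w\le1$ and $B(f)=x$.
\end{itemize}
Consequently, $B[\CE(w)]=\Pi_2\cap[0,\pi]$ holds if and only if $G(w)=0$.
\end{theorem}

For the first part we need one more lemma, which will be used again in Section~\ref{sec:below}.

\begin{lemma}\label{lem:converse}
If $w$ is an envelope with $J(w)<\infty$, then $J(w)\in\Sigma_1$, and $B(f)+J(w)\in\Sigma_1$ for all $f\in\CE(w)$. In particular, $B(f)\in\W$ for every $f\in\CE$ in the Cartwright class.
\end{lemma}
\begin{proof}
For a computable function $\phi\ge0$, the integral $\int w\phi\di t=\sup_n\int_{-n}^nw_n\phi\di t$ is the supremum of a computable sequence, uniformly in $\phi$. Thus $J(w)\in\Sigma_1$, which also settles the case $f\equiv0$.

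Let $f\not\equiv0$. After dividing by an integer, we may assume that $\log^+|f|\le w$ on $\R$. For rational $y$ with $|y|\ge1$, define
\[
 \ell(y)=\frac{\log|f(iy)|}{|y|}+\frac1\pi\int_\R w(t)\Big(\frac1{1+t^2}-\frac1{y^2+t^2}\Big)\di t\ \in[-\infty,\infty).
\]
The kernel is non-negative, so the relation $q<\ell(y)$ is recursively enumerable in $(q,y)\in\Q^2$. By (F1), $\ell(y)\le B(f)+J(w)$. As $|y|\to\infty$, the second term of $\ell(y)$ tends to $J(w)$ by monotone convergence. The first term has upper limit $B(f)$ by (F1) and the continuity of $f$. Therefore $B(f)+J(w)=\sup_y\ell(y)\in\Sigma_1$.

Finally, if $f\in\CE$ is in the Cartwright class, then $w=\log^+|f|$ is a computable envelope with $J(w)<\infty$ and $f\in\CE(w)$. Hence $B(f)=(B(f)+J(w))-J(w)\in\W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Part~1 follows from Lemmas~\ref{lem:below} and~\ref{lem:converse}.

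For Part~2, fix rationals with $G(w)<\sigma<\tau<a<x$. Let $(r_k)_{k\in\N}$ be a computable sequence of rationals with upper limit $x$. After truncation, we may assume that $a\le r_k\le4$ for all $k$.

We define signals $h_k$ recursively, starting with $n_0=1$. Given $n_k$, apply Lemma~\ref{lem:block} with $n=n_k$, $r=r_k$ and $\epsilon=2^{-k-1}$, and call the output $D_k$, $m_k$ and $h_k$. Then compute $n_{k+1}>m_k$ such that
\begin{equation}\label{eq:separate}
 (D_0+\dots+D_k)\,\tau^m\le a^m/4\qquad\text{for all }m\ge n_{k+1}.
\end{equation}
At most $m$ indices $k$ satisfy $n_k\le m$. By (b) and (c),
\[
 \sum_{k}\sum_{m}\frac{|h_k^{(m)}(0)|}{m!}|z|^m\le\sum_m\frac{m(4|z|)^m}{m!}<\infty .
\]
Hence $f=\sum_kh_k$ is entire. It is real on $\R$, and $\|f\|_w\le1$ by (a).

We have $f(0)=0$ and $f^{(m)}(0)=\sum_{j\le k}h_j^{(m)}(0)$ for $n_k\le m<n_{k+1}$. The Taylor coefficients of $f$ thus form a computable sequence. By \eqref{eq:separate}, the terms with $j<k$ contribute at most $a^m/4\le r_k^m/4$. With (c) and (d) we obtain
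\[
 |f^{(m)}(0)|\le\tfrac54\,r_k^m\quad(n_k\le m<n_{k+1}),\qquad|f^{(m_k)}(0)|\ge\tfrac14\,r_k^{m_k}.
\]
By \eqref{eq:type}, $B(f)=\limsup_kr_k=x$.

It remains to prove the last assertion. By \eqref{eq:known}, $B[\CE(w)]\subseteq\Pi_2\cap[0,\pi]$. If $G(w)=0$, then Part~2 and the signal $f\equiv1$ give equality. If $G(w)>0$, then Part~1 and the density of $\Pi_2\setminus\W$ rule out equality.
\end{proof}

\begin{remark}
The construction in Part~2 is uniform in the sequence $(r_k)$ with values in $[a,4]$. Let $a,b$ be rationals with $G(w)<a<b\le\pi$. Given a Turing machine, let $l(k)$ be the largest $l\le k$ such that the machine halts within $k$ steps on all inputs less than $l$. Set $r_k=b$ if $l(k+1)>l(k)$, and $r_k=a$ otherwise. The resulting signal in $\CE(w)$ has bandwidth $b$ if the machine is total, and bandwidth $a$ otherwise. Thus the connection with the totality oracle found in \cite{BBM} persists above the threshold of every envelope.
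\end{remark}

\section{Structural Properties of the Bandwidth below the Threshold}\label{sec:below}

We now show that Lemma~\ref{lem:converse} is exact for smooth envelopes. The signals will be products with real zeros, whose local density is tuned to a prescribed profile on the time axis. For $z\in\C$ and $s>0$, let
\[
 L(z,s)=\log|1-z^2/s^2|=\log|s-z|+\log|s+z|-2\log s .
\]
For fixed $t\in\R$ and $s>0$, the value $L(t+iy,s)$ is non-decreasing in $y\ge0$. The second identity below is a form of the classical inversion formula for the Hilbert transform.

\begin{lemma}\label{lem:kernel}
For $t,y\ge0$ and $\tau>0$, we have
\[
 \int_0^\infty L(t+iy,s)\di s=\pi y,\qquad\int_0^\infty L(t,s)L(s,\tau)\di s=-\pi^2\max\{t-\tau,0\}.
\]
\end{lemma}
\begin{proof}
Let $u$ be the constant $1$ or the function $L(\cdot,\tau)$. In the upper half-plane, $u$ is the Poisson integral of its boundary values, which are even. With the principal branch of the logarithm,
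\[
 \Phi(z)=\frac1\pi\int_0^\infty\log(1-z^2/s^2)\,u(s)\di s
\]
is holomorphic there. We have $\Phi(iy)\to0$ as $y\downarrow0$, and
\[
 \frac{\mathrm d}{\mathrm dy}\Phi(iy)=\frac1\pi\int_0^\infty\frac{2y}{s^2+y^2}\,u(s)\di s=u(iy).
\]
By the identity theorem, $\Phi(z)=-iz$ in the first case, and $\Phi(z)=-i\int_0^z\log(1-\zeta^2/\tau^2)\di\zeta$ in the second.

Now take real parts and let $z=t+iy$ with $y\downarrow0$. The limit may be taken under the integral defining $\Phi$, since $|L(t+iy,s)|\le|L(t,s)|+|L(t+i,s)|$ for $0\le y\le1$. The boundary value of $\arg(1-\zeta^2/\tau^2)$ is $0$ on $(0,\tau)$ and $-\pi$ on $(\tau,\infty)$. This gives both identities.
\end{proof}

In the next lemma, the passage from a density to a zero set by rounding the counting function, and the estimate of the resulting error, follow \cite[Chapter~X.A]{Ko92}. The point here is that the density is computable even if its limit $x$ is not.

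\begin{lemma}\label{lem:synthesis}
Let $x\in(0,\pi]$ and $b\in\Q$. Let $v\colon[0,\infty)\to\R$ be twice continuously differentiable, with $v=0$ on $[0,1]$ and $v''$ computable. Set
\[
 \psi(t)=b-\frac2\pi\int_0^t\frac{v(s)}{s^2}\di s .
\]
Assume that the three functions $|v(t)|/t$, $t|v''(t)|$ and $|\psi(t)-x|$ are bounded by $x/8$ and tend to zero as $t\to\infty$. Then there are an even signal $f\in\CE$ with only real zeros and a constant $C$ such that $B(f)=x$ and $|f(t)|\le C\e^{v(|t|)}$ for all $t\in\R$.
\end{lemma}
\begin{proof}
\emph{Step 1: the density.} For $t\ge0$, define
\[
 \rho(t)=b-\frac1\pi\int_1^\infty v''(\tau)L(t,\tau)\di\tau .
\]
For $\tau<t$ we have $L(t,\tau)=2\log(t/\tau)+\log(1-\tau^2/t^2)$. Two integrations by parts give
\[
 \int_0^tv''(\tau)\log\frac t\tau\di\tau=\frac{v(t)}t+\int_0^t\frac{v(\tau)}{\tau^2}\di\tau .
\]
After the substitution $\tau=ts$, we obtain
\begin{equation}\label{eq:rho}
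 \rho(t)=\psi(t)-\frac{2v(t)}{\pi t}-\frac1\pi\int_0^\infty ts\,v''(ts)\,\log\big(1-\min\{s,1/s\}^2\big)\frac{\mathrm ds}s .
\end{equation}
The kernel $s^{-1}|\log(1-\min\{s,1/s\}^2)|$ has integral $\pi^2/6$. Since $1+2/\pi+\pi/6<4$, it follows that $x/2\le\rho\le3x/2$. By dominated convergence, $\rho(t)\to x$ as $t\to\infty$.

The function $\tau v''(\tau)$ is bounded and computable. The integral of the kernel converges effectively at $s=0$, $s=1$ and $s=\infty$. Hence \eqref{eq:rho} also shows that $\rho$ is computable.

\emph{Step 2: the potential.} Let
\[
 U(z)=\frac1\pi\int_0^\infty L(z,s)\rho(s)\di s .
\]
We have $|v''(\tau)|\le1/\tau$ and $\int_1^\infty|L(s,\tau)|\tau^{-1}\di\tau=O(\log^2(2+s))$ for $s\geq 0$. Since $L(t,s)=O(s^{-2})$ as $s\to\infty$, Fubini's theorem applies, and Lemma~\ref{lem:kernel} gives
\[
 U(t)=\int_0^tv''(\tau)(t-\tau)\di\tau=v(t),\qquad t\ge0 .
\]
The difference $L(t+i,s)-L(t,s)$ is non-negative and has integral $\pi$. Therefore
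\begin{equation}\label{eq:U}
 U(t+i)\le v(t)+3x/2,\qquad t\ge0 .
\end{equation}

\emph{Step 3: the zeros.} Let $N(t)=\frac1\pi\int_0^t\rho(s)\di s$, and define $\lambda_n$ by $N(\lambda_n)=n$ for $n\in\N_+$. The function $N$ is computable, strictly increasing and unbounded, so $(\lambda_n)$ is a computable sequence. It satisfies $\lambda_n\ge2n/3$ and $\lambda_n/n\to\pi/x$. Hence
\[
 F(z)=\prod_{n\ge1}\Big(1-\frac{z^2}{\lambda_n^2}\Big),\qquad f(z)=\prod_{n\ge2}\Big(1-\frac{z^2}{\lambda_n^2}\Big)
\]
converge effectively on compact sets and are computable entire functions.

On the circle $|z|=r$, the maximum of $|f|$ is $f(ir)$. Compare this product with $\prod_{n\ge1}(1+(cr/\pi n)^2)=\sinh(cr)/(cr)$, for $0<c<x$ and for $c>x$. It follows that $B(f)=x$, and thus $f\in\CE$.

\emph{Step 4: the bound on the time axis.} Let $z=t+i$ with $t\ge1$. Integration by parts gives
\[
 \log|F(z)|-U(z)=\int_0^\infty L(z,s)\di\big(\lfloor N\rfloor-N\big)(s)=\int_0^\infty\big(N-\lfloor N\rfloor\big)(s)\,\partial_sL(z,s)\di s .
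\]
The boundary terms vanish, because $N(s)=O(s)$ at $0$ and $L(z,s)\to0$ at $\infty$. The quantity $|1-z^2/s^2|^2$ is a convex quadratic polynomial in $s^{-2}$. Hence $L(z,\cdot)$ first decreases and then, possibly, increases to its limit $0$. The last integral is therefore at most $-\inf_sL(z,s)$.

The distance from $1$ to the line $\R z^2$ is $2t/(1+t^2)\ge1/t$, so $-\inf_sL(z,s)\le\log t$. With \eqref{eq:U} we get
\[
 |F(t)|\le|F(t+i)|\le t\,\e^{v(t)+3x/2},\qquad t\ge1 .
\]
Since $f(t)=F(t)/(1-t^2/\lambda_1^2)$ is even and continuous, the asserted bound follows.
\end{proof}

Two simple observations will be used repeatedly. First, if $w$ is a computable even envelope with $w(t)=O(t)$ as $t\to\infty$ and $J(w)<\infty$, then
\begin{equation}\label{eq:modRc}
 J(w)-\frac2\pi\int_1^\infty\frac{w(t)}{t^2}\di t=\frac2\pi\int_0^1\frac{w(t)\di t}{1+t^2}-\frac2\pi\int_1^\infty\frac{w(t)\di t}{t^2(1+t^2)}\in\Rc ,
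\end{equation}
because the last integrand is $O(t^{-3})$. Second, a monotone envelope with $J(w)<\infty$ satisfies
\begin{equation}\label{eq:small}
 \frac{w(t)}t\le\int_t^\infty\frac{w(s)}{s^2}\di s\to0\qquad(t\to\infty).
\end{equation}

We fix two twice continuously differentiable functions $\chi$ and $\beta$ on $\R$ that are computable together with their first two derivatives. The function $\chi$ is non-decreasing, vanishes on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The function $\beta$ is non-negative, vanishes outside $[1,2]$ and satisfies $\frac2\pi\int\beta(s)s^{-2}\di s=1$. Piecewise polynomials will do. For $\alpha\in\Sigma_1$, we write
\[
 S(\alpha)=\{x\in[0,\pi]:x+\alpha\in\Sigma_1\}\subseteq\W .
\]
This set does not change if a computable number is added to $\alpha$.

\begin{theorem}\label{thm:exact}
Let $w$ be an envelope with $J(w)<\infty$.
\begin{itemize}
\item[1.] We have $B[\CE(w)]\subseteq S(J(w))$.
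\item[2.] If $w$ is smooth, then $B[\CE(w)]=S(J(w))$.
\item[3.] If $w$ is monotone, then $B[\CE(w)]\supseteq S(cJ(w))$ for all rational $c\in(0,1)$.
\end{itemize}
In Parts~2 and~3, the bandwidths are attained by even signals without non-real zeros.
\end{theorem}
\begin{proof}
\emph{Part 1} is contained in Lemma~\ref{lem:converse}.

\emph{Part 2.} Let $x\in S(J(w))$. If $x=0$, take $f\equiv1$. Otherwise, choose $\epsilon>0$ with
\[
 \epsilon\,(1+\|\beta\|_\infty+2\|\beta''\|_\infty)\le x/8 .
\]
Taylor's formula $w(2t)=w(t)+tw'(t)+\int_t^{2t}(2t-s)w''(s)\di s$ shows that $w'(t)\to0$. For $R\in\N_+$ and $t\ge0$, let $u(t)=w(t)\chi(t/R)$. Then
\[
 tu''(t)=tw''(t)\chi(t/R)+2\,\frac tR\,w'(t)\chi'(t/R)+\frac{t^2}{R^2}\,\frac{w(t)}t\,\chi''(t/R),
\]
and the last two terms vanish unless $R\le t\le2R$. Hence $u(t)/t$ and $t|u''(t)|$ tend to zero. We fix $R$ so large that both are bounded by $\epsilon$ and that
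\[
 I:=\frac2\pi\int_1^\infty\frac{u(s)}{s^2}\di s\le\epsilon .
\]
Since $u=w$ on $[2R,\infty)$, \eqref{eq:modRc} shows that $I-J(w)\in\Rc$. Thus $\alpha=x+I$ lies in $\Sigma_1$.

Choose a computable non-decreasing sequence of rationals $\alpha_k\to\alpha$ with $\alpha_0\ge\alpha-\epsilon$, and let $d_k=\alpha_{k+1}-\alpha_k$. Then $0\le d_k\le\epsilon$ and $d_k\to0$. Define
\[
 b=\alpha_0,\qquad p(t)=\sum_{k\ge0}d_k2^k\beta(2^{-k}t),\qquad v=u-p .
\]
The sum is locally finite, so $v''$ is computable. Moreover, $v\le w$, and $v=0$ on $[0,1]$. On $[2^k,2^{k+1}]$ we have $p(t)/t\le d_k\|\beta\|_\infty$ and $t|p''(t)|\le2d_k\|\beta''\|_\infty$. Hence $|v(t)|/t$ and $t|v''(t)|$ are bounded by $x/8$ and tend to zero.

Finally, $\frac2\pi\int_0^\infty p(s)s^{-2}\di s=\alpha-\alpha_0$. The function $\psi$ of Lemma~\ref{lem:synthesis} therefore satisfies
\[
 \psi(t)-x=\frac2\pi\int_t^\infty\frac{u(s)}{s^2}\di s-\frac2\pi\int_t^\infty\frac{p(s)}{s^2}\di s .
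\]
Both terms lie in $[0,\epsilon]$ and tend to zero. Lemma~\ref{lem:synthesis} yields $f\in\CE(w)$ with $B(f)=x$.

\emph{Part 3.} Choose a twice continuously differentiable function $\phi\ge0$, computable together with its first two derivatives, that vanishes outside $[1,1/c]$ and satisfies $\int\phi(\lambda)\lambda^{-2}\di\lambda=c$. Define
\[
 \tilde w(t)=\int_1^\infty w(s)\,\phi(|t|/s)\,\frac{\mathrm ds}s .
\]
This function is even, vanishes on $[-1,1]$, and is computable together with its second derivative. For $t\ge1$, only $s\in[ct,t]$ contribute. By monotonicity,
\[
 \tilde w(t)\le w(t)\int\frac{\phi(\lambda)}\lambda\di\lambda\le w(t),\qquad t|\tilde w''(t)|\le c^{-3}\|\phi''\|_\infty\frac{w(t)}t .
\]
By \eqref{eq:small}, $\tilde w$ is a smooth envelope. Fubini's theorem gives
\[
 \int_1^\infty\frac{\tilde w(t)}{t^2}\di t=c\int_1^\infty\frac{w(s)}{s^2}\di s ,
\]
so $J(\tilde w)-cJ(w)\in\Rc$ by \eqref{eq:modRc}. Part~2 now shows that $S(cJ(w))=B[\CE(\tilde w)]\subseteq B[\CE(w)]$.
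\end{proof}

Every set $S(\alpha)$ occurs in Theorem~\ref{thm:exact}, as the next lemma shows.

\begin{lemma}\label{lem:anyJ}
For every $\alpha\in\Sigma_1$ there is an envelope $w$, both smooth and monotone, with $J(w)-\alpha\in\Rc$.
\end{lemma}
\begin{proof}
Let $(\alpha_k)$ be a computable non-decreasing sequence of rationals with limit $\alpha$. Set $\kappa=\frac2\pi\int_1^\infty\chi(s)s^{-2}\di s\in\Rc$ and
\[
 w(t)=\frac1\kappa\sum_{k\ge0}(\alpha_{k+1}-\alpha_k)\,2^k\chi(2^{-k}|t|).
\]
The sum is locally finite, so $w$ and $w''$ are computable. Clearly $w$ is monotone, and $\frac2\pi\int_1^\infty w(t)t^{-2}\di t=\alpha-\alpha_0$. On $[2^k,2^{k+1}]$ we have $t|w''(t)|\le2\kappa^{-1}(\alpha_{k+1}-\alpha_k)\|\chi''\|_\infty$, which tends to zero. The claim follows from \eqref{eq:small} and \eqref{eq:modRc}.
\end{proof}

\begin{theorem}\label{thm:cartwright}\mbox{}
\begin{itemize}
\item[1.] If $f\in\CE$ belongs to the Cartwright class, then $B(f)\in\W$.
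\item[2.] Every $x\in\W\cap[0,\pi]$ is the bandwidth of a signal $f\in\CE$ in the Cartwright class.
\end{itemize}
\end{theorem}
\begin{proof}
Part~1 is contained in Lemma~\ref{lem:converse}. For Part~2, choose $\alpha\in\Sigma_1$ with $x\in S(\alpha)$, and let $w$ be the envelope from Lemma~\ref{lem:anyJ}. Theorem~\ref{thm:exact} gives $f\in\CE(w)$ with $B(f)=x$. Since $J(w)<\infty$, this signal is in the Cartwright class.
\end{proof}

\begin{remark}
The class $\W$ in Theorem~\ref{thm:threshold} is optimal. If $J(w)<\infty$, then $B[\CE(w)]\subseteq\W$, so Part~2 of that theorem forces $G(w)\ge\pi$. By the last proof, every weakly computable number in $[0,\pi)$ therefore occurs below the threshold of some envelope.
\end{remark}

\section{Growth Conditions, Randomness and Sampling}\label{sec:appl}

Under mild regularity, the logarithmic integral alone decides whether the full class $\Pi_2$ occurs.

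\begin{corollary}\label{cor:growth}\mbox{}
\begin{itemize}
\item[1.] Let $w\colon\R\to[0,\infty)$ be computable. Assume that $w$ is uniformly continuous, or that $w$ is non-increasing on $(-\infty,0]$ and non-decreasing on $[0,\infty)$. Then $B[\CE(w)]=\Pi_2\cap[0,\pi]$ if and only if $J(w)=\infty$.
\item[2.] If $w$ is an envelope with $J(w)\in\Rc$, then $B[\CE(w)]=\Sigma_1\cap[0,\pi]$. For monotone envelopes, the converse holds as well.
\end{itemize}
\end{corollary}
\begin{proof}
\emph{Part 1.} If $J(w)<\infty$, then $B[\CE(w)]\subseteq\W$ by Theorem~\ref{thm:exact}. Let $J(w)=\infty$, and let $\mu$ satisfy \eqref{eq:gap}. In the uniformly continuous case, $\mu=0$ by (G2). In the other case, we may assume after a reflection that the integral diverges on $[0,\infty)$. Then $|\mu|([t,\infty))\le C\e^{-w(t)}$ for $t\ge0$, and $\mu=0$ by (G1). Hence $G(w)=0$, and Theorem~\ref{thm:threshold} applies.

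\emph{Part 2.} Apply Theorem~\ref{thm:exact} to the smooth envelope $0$ and to $w$. If $J(w)\in\Rc$, we get
\[
 S(0)=B[\CE(0)]\subseteq B[\CE(w)]\subseteq S(J(w))=S(0)=\Sigma_1\cap[0,\pi].
\]
Conversely, let $w$ be monotone with $B[\CE(w)]\subseteq\Sigma_1$. By Part~1, $J(w)<\infty$. Choose $q\in\Q$ with $x=q-J(w)/2\in[0,\pi]$. Then $x\in S(J(w)/2)\subseteq B[\CE(w)]$. Hence both $J(w)$ and $-J(w)$ lie in $\Sigma_1$.
\end{proof}

For example, the envelope $w(t)=|t|/\log^\gamma(\e+|t|)$ yields $\Pi_2\cap[0,\pi]$ for $\gamma=1$, and $\Sigma_1\cap[0,\pi]$ for every rational $\gamma>1$. For $\gamma=1$, all of $\Pi_2\cap[0,\pi]$ is attained even by signals that are, in addition, bounded on $(-\infty,0]$.

The factor $c$ in Theorem~\ref{thm:exact} disappears if we prescribe only the order of growth of $\log|f|$. Let $\CE^*(w)=\bigcup_{n\in\N_+}\CE(nw)$.

\begin{corollary}\label{cor:solovay}
Let $w$ and $\tilde w$ be monotone envelopes with finite logarithmic integrals.
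\begin{itemize}
\item[1.] We have $B[\CE^*(w)]=\bigcup_{n\in\N_+}S(nJ(w))$.
\item[2.] We have $B[\CE^*(w)]\subseteq B[\CE^*(\tilde w)]$ if and only if $J(w)\le_SJ(\tilde w)$.
\item[3.] We have $B[\CE^*(w)]=\W\cap[0,\pi]$ if and only if $J(w)$ is Martin-L\"of random.
\end{itemize}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:exact} gives $B[\CE(nw)]\subseteq S(nJ(w))\subseteq B[\CE(2nw)]$, which proves Part~1.

For $\alpha\in\Sigma_1$, write $S^*(\alpha)=\bigcup_nS(n\alpha)$. We claim that $S^*(\alpha)\subseteq S^*(\alpha')$ if and only if $\alpha\le_S\alpha'$. If $n\alpha'-\alpha\in\Sigma_1$ and $x+m\alpha\in\Sigma_1$, then $x+mn\alpha'\in\Sigma_1$. Conversely, choose $q\in\Q$ with $q-\alpha\in[0,\pi]$. This number lies in $S^*(\alpha)$. If it lies in $S^*(\alpha')$, then $n\alpha'-\alpha\in\Sigma_1$ for some $n$.

The claim proves Part~2. It also proves Part~3, because $\W\cap[0,\pi]$ is the union of the sets $S^*(\alpha)$ over all $\alpha\in\Sigma_1$.
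\end{proof}

Together with Lemma~\ref{lem:anyJ}, this shows that these sets of bandwidths, ordered by inclusion, form a copy of the Solovay degrees of the $\Sigma_1$ numbers.

Finally, we consider signals of which only the samples are constrained.

\begin{corollary}\label{cor:sampling}\mbox{}
\begin{itemize}
\item[1.] Let $\Lambda\subset\R$ be a non-empty separated set with computable distance function. Every $x\in\Pi_2$ with $\pi D_*(\Lambda)<x\le\pi$ is the bandwidth of a signal in $\CE$ that is bounded on $\Lambda$. If such a signal has bandwidth less than $\pi D_*(\Lambda)$, then its bandwidth is weakly computable.
\item[2.] Let $T\ge1$ be computable. The bandwidths of the signals in $\CE$ that are bounded on $T\Z$ form the set
\[
 \big(\Sigma_1\cap[0,\pi/T)\big)\cup\big(\Pi_2\cap[\pi/T,\pi]\big).
\]
\end{itemize}
\end{corollary}
\begin{proof}
Multiplying a measure by an exponential $\e^{i\omega t}$ translates its spectral gaps. Hence (G3) gives $G(w_\Lambda)=\pi D_*(\Lambda)$, and Part~1 follows from Theorem~\ref{thm:threshold}.

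In Part~2, the range $(\pi/T,\pi]$ is covered by Part~1 and \eqref{eq:known}. The value $\pi/T$ is attained by $\sin(\pi z/T)$. Below $\pi/T$, boundedness on $T\Z$ is equivalent to boundedness on $\R$ by (F4). So Corollary~\ref{cor:growth} applies with $w\equiv0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have extended the classification \eqref{eq:known} to signals that obey an arbitrary lower semicomputable envelope. The complexity of the bandwidth changes at the gap characteristic $G(w)$. Above it, every $\Pi_2$ number up to $\pi$ occurs. Below it, only weakly computable numbers occur, and no smaller class works for all envelopes.

In \cite{BBM}, the jump from $\Sigma_1$ to $\Pi_2$ was attributed to the loss of a Banach space structure. Lemma~\ref{lem:unbounded} identifies the mechanism: above the threshold, the weighted norm no longer controls the values of a signal off the time axis. For a smooth envelope with finite logarithmic integral, the set of bandwidths is determined by the single number $J(w)$.

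Two points are left open. Theorem~\ref{thm:threshold} does not decide whether the value $G(w)$ itself is a bandwidth. Moreover, below the threshold we have determined the set of bandwidths exactly only in the cases treated in Sections~\ref{sec:below} and~\ref{sec:appl}. It would be interesting to have such a description for every envelope.

\begin{thebibliography}{99}

\bibitem{BM21} H.~Boche, U.~J. M\"onich, Algorithmic computability of the signal bandwidth, IEEE Trans. Inf. Theory 67~(4) (2021) 2450--2471.

\bibitem{ZW01} X.~Zheng, K.~Weihrauch, The arithmetical hierarchy of real numbers, Math. Log. Q. 47 (2001) 51--65.

\bibitem{BBM} H.~Boche, Y.~N. B\"ock, U.~J. M\"onich, On the arithmetic complexity of the bandwidth of bandlimited signals, IEEE Trans. Inf. Theory 69~(1) (2023). Theorem numbers refer to arXiv:2202.11695.

\bibitem{BPP26} H.~Boche, V.~Pohl, H.~V. Poor, Arithmetic complexity of solutions of the Dirichlet problem, arXiv:2601.06954.

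\bibitem{HLTY} Q.~He, Z.~Li, C.~Tan, M.~Yampolsky, Computability and complexity in value distribution theory, arXiv:2612.45012.

\bibitem{dB68} L.~de Branges, Hilbert Spaces of Entire Functions, Prentice-Hall, 1968.

\bibitem{Ko88} P.~Koosis, The Logarithmic Integral I, Cambridge University Press, 1988.

\bibitem{Ko92} P.~Koosis, The Logarithmic Integral II, Cambridge University Press, 1992.

\bibitem{MP10} M.~Mitkovski, A.~Poltoratski, P\'olya sequences, Toeplitz kernels and gap theorems, Adv. Math. 224 (2010) 1057--1070.

\bibitem{Le96} B.~Ya. Levin, Lectures on Entire Functions, American Mathematical Society, 1996.

\bibitem{Po13} A.~Poltoratski, A problem on completeness of exponentials, Ann. of Math. 178 (2013) 983--1016. Section numbers refer to arXiv:1006.1840.

\bibitem{PR89} M.~B. Pour-El, J.~I. Richards, Computability in Analysis and Physics, Springer, 1989.

\bibitem{AWZ00} K.~Ambos-Spies, K.~Weihrauch, X.~Zheng, Weakly computable real numbers, J. Complexity 16 (2000) 676--690.

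\bibitem{DHN02} R.~G. Downey, D.~R. Hirschfeldt, A.~Nies, Randomness, computability, and density, SIAM J. Comput. 31 (2002) 1169--1183.

\bibitem{KS01} A.~Ku\v{c}era, T.~A. Slaman, Randomness and recursive enumerability, SIAM J. Comput. 31 (2001) 199--211.

\bibitem{BS11} L.~Bienvenu, A.~Shen, Random semicomputable reals revisited, arXiv:1110.5028.

\end{thebibliography}
\end{document}
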